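\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{\roman{enumi}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sg}{\mathsf{S}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\eps}{\varepsilon}

\title[A semi-Lagrangian scheme for nonholonomic minimum time]{The Order of Convergence of a Semi-Lagrangian Scheme for the Nonholonomic Minimum Time Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the semi-Lagrangian time discretization of the minimum time problem for a driftless system whose Lie brackets of length at most $r$ span the state space. The minimum time function is then only H\"older continuous with exponent $1/r$, and the usual arguments give an order of convergence proportional to $1/r$. We first prove that the order is $1$ when $r\le4$, for every compact target and with no assumption on the optimal trajectories. For general $r$, we prove that the order is at least $\Lambda/(\Lambda+\ln r)$, where $\Lambda=2.678\ldots$ solves $\Lambda=1+\ln(2\Lambda)$. We then construct systems showing that this bound is asymptotically optimal, including the constant $\Lambda$, and that order $1$ can fail for every $r\ge13$. The proof also shows that the control of every sub-Riemannian shortest path has a fractional derivative in $L^2$ whose order is proportional to $1/\ln r$.
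\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Context}
A semi-Lagrangian scheme for the minimum time problem is the dynamic programming equation of the problem in which the control may change only at multiples of a time step $h$. Its convergence goes back to Bardi and Falcone \cite{BF90a}. In the Hamilton--Jacobi approach, error bounds of order $1$ in $h$ are usually derived from semiconcavity, as in the work of Capuzzo Dolcetta and Ishii on discounted problems \cite{CDI84}, or from a bound on the variation of optimal controls \cite{BF90b}. Our starting point is the paper of Akian and Liu \cite{AL24}, who look for conditions giving order $1$ for eikonal equations. They view the scheme as a shortest path problem over polygons with sides of equal length, and they assume a regular target and a positive speed in every direction.

The last assumption excludes nonholonomic systems, as is noted in the companion work \cite{AGL23}. For a car, a rolling body or a vehicle with trailers, some directions are reached only through Lie brackets. If brackets of length $r$ are needed, a displacement of size $\delta$ may take a time of order $\delta^{1/r}$. The minimum time function is then neither semiconcave nor Lipschitz in general. One cannot appeal to smoothness of the optimal trajectories either, since it may fail \cite{CJM25}.

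To our knowledge, the general error estimates available in this setting pass through H\"older continuity. Reachable sets are approximated to order $1$ in great generality \cite{San08}, and to higher order under structural conditions \cite{Vel97,KV10}. An error $h^p$ on the endpoint then gives an error $h^{p/r}$ on the minimum time. Colombo and Le \cite{CL15} treat targets reached through brackets by one-step methods of correspondingly high order, and the H\"older exponent enters their bounds. Bourdin and Tr\'elat \cite{BT23} prove the convergence of sampled-data problems with a fixed endpoint when the optimal trajectory has no abnormal lift. In the related problem of approximating Carnot--Carath\'eodory distances by word metrics on nilpotent groups, the rate of Breuillard and Le Donne \cite{BLD13} also has an exponent proportional to $1/r$.

\subsection{Contribution}
We show that the order of convergence is much better than the H\"older exponent. Define
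\begin{equation}\label{eq:p}
p_2=1,\qquad p_w=\max_{2\le i<w}\Big(p_i+\frac{(w-2i)_+}{w-1}\Big)\quad(w\ge3),\qquad \gamma_r=\frac1{p_r},
\end{equation}
and $\gamma_1=1$. Theorem~\ref{th:main} states that the error of the scheme is $O(h^{\gamma_r})$ for every smooth driftless system of step $r$ with controls in the unit sphere, and for every compact target. Some values are
\[
\begin{array}{c|ccccccc}
r&\le4&5&6&7&10&13&27\\\hline
\gamma_r&1&4/5&5/7&2/3&3/5&4/7&1/2
\end{array}
\]
In particular the scheme has order $1$ for the unicycle, the car and the rolling ball, even when the target is a point.

Let $\Lambda=2.678\ldots$ be the root larger than $1$ of $\Lambda=1+\ln(2\Lambda)$, and let $\gamma_r^*$ be the best order valid for all systems of step $r$. Theorem~\ref{th:lower} provides lower bounds on the error for explicit systems. Together, the two theorems give
\[
\gamma_r^*=1\ \text{ for } r\le4,\qquad \gamma_r^*<1\ \text{ for } r\ge13,\qquad \gamma^*_r\sim\frac{\Lambda}{\ln r}\ \text{ as } r\to\infty ,
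\]
see Corollary~\ref{cor:sharp}. We do not determine the exact value of $\gamma_r^*$ for a given $r\ge5$.

The upper bound rests on a way of correcting errors along the trajectory. An error of size $M$ in the direction of a bracket of length $w$ can be corrected by a loop of length $O(M^{1/w})$, so it pays to gather many small errors into a few large ones. Gathering leaves a quadratic remainder, made of brackets of length at least $2w$, which is gathered in turn on longer intervals. This doubling is the source of the logarithm. The lower bound comes from systems in which each remainder is a square, and so cannot cancel.

The same correction shows that every optimal control satisfies $\int|u(t+s)-u(t)|^2dt\le Cs^{\gamma_r}$ (Theorem~\ref{th:reg}). Lokutsievskiy and Zelikin \cite{LZ23} proved estimates of this kind with an exponent of order $1/r$. As they do, we compare a minimizer with a smoother competitor. Correcting an endpoint by inserting short pieces along a curve is a technique of Leonardi and Monti \cite{LM08} and of Hakavuori and Le Donne \cite{HLD16}. Our use of Carath\'eodory's theorem resembles recombination in cubature \cite{LL12}. A single squared coordinate is the mechanism behind the abnormal minimizers of \cite{Mon94,LS95}, and Bodart \cite{Bod23} used it to separate a word metric from its continuous relaxation. What we add is the iteration over scales, in both the upper and the lower bound.

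Section~\ref{sec:pre} fixes the setting and recalls the signature of a control. Section~\ref{sec:repair} contains the correction procedure. Section~\ref{sec:conv} derives the regularity of optimal controls and the convergence rate, and applies the latter to a fully discrete scheme. Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{The Nonholonomic Minimum Time Problem}
Let $X_1,\dots,X_m$ be vector fields on $\R^d$, with $m\ge2$. We write $X_\alpha=\sum_i\alpha_iX_i$ for $\alpha\in\R^m$, and $S_1$ for the Euclidean unit sphere of $\R^m$. A \emph{control} is an integrable map $u$ from a compact interval to $\R^m$, and its \emph{length} is $\|u\|_1$. We denote by $\Phi_u(x)$ the endpoint of the solution of $\dot y=X_{u(t)}(y)$ starting from $x$, and by $u*u'$ the control $u$ followed by $u'$. The following assumption is in force throughout.

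\begin{assumption}\label{as}\
\begin{enumerate}
\item The $X_i$ are of class $\mathcal C^\infty$, and the trajectories issued from a compact set with controls of bounded length stay in a compact set.
\item The iterated Lie brackets of the $X_i$ of length at most $r$ span $\R^d$ at every point.
\end{enumerate}
\end{assumption}

We then say that the system has \emph{step} $r$. Let $D(x,x')$ be the least length of a control $u$ with $\Phi_u(x)=x'$. The function $D$ is finite and continuous, and the least length is attained \cite[Chapter~3]{ABB20}. After a change of time, a minimizer is a map $u:[0,D(x,x')]\to S_1$, which we call an \emph{optimal control}. For a nonempty compact target $\K$, the minimum time function is
\[
T(x)=\min_{x'\in\K}D(x,x').
\]
The associated eikonal equation is $\sum_i(X_iT)^2=1$, and the Kru\v{z}kov transform of $T$ is $v=1-e^{-T}$.

\subsection{The Semi-Lagrangian Scheme and Its Value Function}
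The time discretization with step $h>0$ is
\begin{equation}\label{eq:scheme}
\left\{
\begin{aligned}
v^h(x)&=\inf_{\alpha\in S_1}\big\{e^{-h}v^h(e^{hX_\alpha}x)+1-e^{-h}\big\},&&x\notin\K,\\
v^h(x)&=0,&&x\in\K,
\end{aligned}\right.
\end{equation}
where $e^{tX}$ is the flow of $X$. Approximate flows are considered in Section~\ref{sec:full}.

An \emph{$h$-word} is a control $[0,Nh]\to S_1$ which is constant on each interval $[kh,(k+1)h)$. Its length equals its duration. Let $D^h(x,x')$ be the least length of an $h$-word steering $x$ to $x'$, and let $T^h(x)=\inf_{x'\in\K}D^h(x,x')$. By dynamic programming and contraction, $v^h=1-e^{-T^h}$ is the only bounded solution of \eqref{eq:scheme}. Clearly $T^h\ge T$.

\subsection{Signatures and Discrete Controllability}
We recall some standard facts, see \cite[Chapters~7 and~10]{FV10}. Fix an integer $R\ge r$. We equip the truncated tensor algebra $\bigoplus_{j=0}^R(\R^m)^{\otimes j}$ with the sum of the Euclidean norms of the components, which is submultiplicative. Let $\g=V_1\oplus\dots\oplus V_R$ be the Lie algebra generated by $V_1=\R^m$, where $V_j$ has degree $j$, and let $G=\exp\g$. The dilation of ratio $\rho$ multiplies the component of degree $j$ by $\rho^j$, and is an automorphism. Every $g\in G$ factors uniquely as
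\begin{equation}\label{eq:factor}
g=\exp(Z_1)\cdots\exp(Z_R),\qquad Z_j\in V_j .
\end{equation}
We have $|Z_j|\le C|g-1|$ when $g$ stays in a bounded set. If $g-1$ has no component of degree less than $i$, then $Z_j=0$ for $j<i$.

The \emph{signature} $\Sg(u)\in G$ of a control is the final value of the solution of $\dot g=gu$ starting from $1$. It is unchanged by an increasing change of time, and $\Sg(u*u')=\Sg(u)\Sg(u')$. Let $\pi$ be the linear map sending $e_{i_1}\otimes\dots\otimes e_{i_j}$ to the differential operator $X_{i_1}\cdots X_{i_j}$. It sends each $Z\in\g$ to a vector field $X_Z$. For smooth $\phi$ and $n\le R$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
\phi(\Phi_u(x))=\sum_{j=0}^n\pi(\Sg_j(u))\phi(x)+O(\|u\|_1^{n+1}),
\end{equation}
uniformly for bounded $x$ and $\|u\|_1$, where $\Sg_j$ is the component of degree $j$. Under the same conditions, the first two derivatives of $\Phi_u$ are uniformly bounded.

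Below, $C$ and $c$ denote positive constants which may change from line to line. They depend only on the vector fields, on $r$ and $R$, and on the compact set $Q$ and the number $A$ in the statement being proved.

\begin{lemma}\label{lem:words}
Let $Q\subset\R^d$ be compact and $A\ge1$. There are $C,\rho_0>0$ such that the following holds for $0<h\le\rho\le\rho_0$.
\begin{enumerate}
\item If the components of $Z\in\g$ satisfy $|Z_j|\le A\rho^j$ for all $j$, then $\exp Z$ is the signature of an $h$-word of length at most $C\rho$.
\item If $x,x'\in Q$ and $|x-x'|\le A\rho^r$, then $D^h(x,x')\le C\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $m\ge2$, every vector of $\R^m$ is a sum of unit vectors. So the subgroup generated by $\exp(S_1)$ maps onto $G/[G,G]=\R^m$. As $G$ is nilpotent, this subgroup is $G$. Hence, for some $n$, the image of the map $(\alpha_1,\dots,\alpha_n)\mapsto\exp(\alpha_1)\cdots\exp(\alpha_n)$ on $S_1^n$ has positive measure. By Sard's theorem this map is a submersion at some point, so it has a continuous local right inverse near the corresponding value $g_0$. Also $g_0^{-1}$ is a product of $n$ elements of $\exp(S_1)$. Thus, for $Z$ in a fixed neighborhood of $0$, the element $\exp Z=(\exp(Z)g_0)g_0^{-1}$ is the signature of a $1$-word of length $2n$ depending continuously on $Z$.

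Now choose a multiple $h'$ of $h$ in $[A'\rho,(A'+1)\rho]$, with $A'$ large in terms of $A$. The dilation of $Z$ of ratio $1/h'$ lies in the above neighborhood. Scaling back gives an $h'$-word, which is also an $h$-word. Its length is $2nh'$, and it depends continuously on $Z$.

(ii) By Assumption~\ref{as} there is a linear map $\xi\mapsto Z(\xi)\in V_1\oplus\dots\oplus V_r$, of norm at most $C$, such that $X_{Z(\xi)}(x)=\xi$. For $|\xi|\le2A\rho^r$, let $F(\xi)$ be the point reached from $x$ by the word that (i) associates with $Z(\xi)$. The map $F$ is continuous, and $F(\xi)=x+\xi+O(\rho^{r+1})$ by \eqref{eq:taylor}. For small $\rho$, the map $\xi\mapsto\xi+x'-F(\xi)$ sends the ball of radius $2A\rho^r$ into itself. Brouwer's theorem gives $\xi$ with $F(\xi)=x'$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $u,u'$ be controls of length at most $\tau$ on $[0,\tau]$, such that $u-u'$ is orthogonal to the polynomials of degree less than $R$. Let $\bar u$ be their common mean. Then $\Sg(u')=\Sg(u)\exp W$, where $W_1=0$ and
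\[
|W_j|\le C\tau^{j-1}\int_0^\tau\big(|u-\bar u|^2+|u'-\bar u|^2\big)\,dt,\qquad 2\le j\le R .
\]
\end{lemma}

\begin{proof}
By dilation we may take $\tau=1$. Duhamel's formula gives
\[
\Sg(u)=\exp(\bar u)+\int_0^1\exp(t\bar u)\,(u(t)-\bar u)\,\exp((1-t)\bar u)\,dt+O(\|u-\bar u\|_1^2).
\]
Because of the truncation, the integral depends only on the moments of $u$ of degree less than $R$. It is therefore the same for $u'$, and the bound follows. Equality of the means gives $W_1=0$.
\end{proof}

\section{Correction of the Endpoint on Several Scales}\label{sec:repair}

\subsection{The Exponents}

\begin{lemma}\label{lem:p}
The sequence \eqref{eq:p} satisfies $1=p_2=p_3=p_4<p_5<p_6<\cdots$ and $p_r\le1+\Lambda^{-1}\ln r$.
\end{lemma}

\begin{proof}
The sequence is nondecreasing, with $p_3=p_4=1$ and $p_5=5/4$. Let $r\ge6$, and let $w$ be the first index with $p_w=p_{r-1}$. Then $p_w=p_i+1-\frac{2i-1}{w-1}$ for some $i<w/2$. Hence $p_r\ge p_i+1-\frac{2i-1}{r-1}>p_{r-1}$.

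For $2\le i<w$, put $q=\frac{2i-1}{2w-1}<1$. The inequality $\ln(2\Lambda q)\le2\Lambda q-1$ and the definition of $\Lambda$ give $1-2q\le-\Lambda^{-1}\ln q$. Since $\frac{w-2i}{w-1}\le1-2q$, we obtain by induction
$p_w\le1+\Lambda^{-1}\ln\frac{2w-1}3\le1+\Lambda^{-1}\ln w$.
\end{proof}

A system of step less than $4$ also has step $4$, with the same exponent. In this section and the next we thus assume $r\ge4$, and write $\gamma=\gamma_r$. We take $R=4$ if $r=4$. If $r\ge5$, we fix $R\ge r$ such that
\begin{equation}\label{eq:R}
R\,(p_r-p_{r-1})\ge r .
\end{equation}

\subsection{Gathering the Errors of One Degree}
We use Carath\'eodory's theorem for cones in the following form. Given finitely many $\xi_k\in\R^n$ and $\theta_k\ge0$, there are $\lambda_k\ge0$, at most $n+1$ of which are nonzero, such that
\begin{equation}\label{eq:cara}
\sum_k\lambda_k\xi_k=\sum_k\xi_k,\qquad\sum_k\lambda_k\theta_k=\sum_k\theta_k .
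\end{equation}

A \emph{jump of degree $j$} is an element $\exp Z$ with $Z\in V_j$, and its \emph{mass} is $|Z|$. A \emph{chain} is a finite sequence of controls and jumps. Its \emph{length} is the total length of its controls. Its \emph{product} is the ordered product in $G$ of its jumps and of the signatures of its controls. Jumps will record the errors that have not yet been corrected.

\begin{lemma}\label{lem:gather}
Let $A\ge1$, $2\le w\le R$ and $0<\sigma\le1$. Let $\eps>0$ be small enough and $h\le\eps\sigma$. Consider a chain of length at most $A\sigma$ with no jump of degree less than $w$. Suppose that, for each $j\ge w$, its jumps of degree $j$ have total mass at most $A\eps^w\sigma^j$. Then one can, without changing the product,
\begin{enumerate}
\item replace the jumps of degree $w$ by possibly empty $h$-words of total length at most $C\eps\sigma$, and
\item add at the end one jump of each degree $j$ with $2w\le j\le R$, of mass at most $C\eps^{2w}\sigma^j$.
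\end{enumerate}
\end{lemma}

\begin{proof}
By dilation we may take $\sigma=1$. Let $\exp Z^1,\dots,\exp Z^n$ be the jumps of degree $w$, in their order. Let $g_k$ be the product of the items preceding $\exp Z^k$, with the jumps of degree $w$ left out. The elements $g_k^{\pm1}$ are bounded. So $\xi_k=g_kZ^kg_k^{-1}$ belongs to $V_w\oplus\dots\oplus V_R$ and satisfies $|\xi_k|\le C|Z^k|$.

If each $Z^k$ is replaced by $\lambda_kZ^k$, the product of the chain becomes
\[
P(\lambda)=\exp(\lambda_1\xi_1)\cdots\exp(\lambda_n\xi_n)\,P(0).
\]
Choose $\lambda$ by \eqref{eq:cara} with $\theta_k=|Z^k|$, and write $\mathbf1=(1,\dots,1)$. In the expansions of $P(\lambda)$ and $P(\mathbf1)$, the terms of order $0$ and $1$ in the $\xi_k$ agree. The other terms have degree at least $2w$ and total norm at most $C\eps^{2w}$. Applying \eqref{eq:factor} to $P(\lambda)^{-1}P(\mathbf1)$ gives the jumps in (ii).

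At most $\dim\g+1$ of the jumps $\exp(\lambda_kZ^k)$ are nontrivial, and each has mass at most $A\eps^w$. By Lemma~\ref{lem:words}(i), each is the signature of an $h$-word of length at most $C\eps$.
\end{proof}

\subsection{The Cost of an Exact Correction}

\begin{proposition}\label{prop:repair}
Let $Q$ be compact and $A\ge1$. There are $C,\ell_0>0$ with the following property. Let $0<h\le\ell\le\ell_0$ and $\eps=\ell^\gamma$. Let $u=u_1*\dots*u_N$ and $u'=u_1'*\dots*u_N'$ have length at most $A$, with all $u_k,u_k'$ of length at most $\ell$. Suppose that $\Sg(u_k')=\Sg(u_k)\exp W_k$, where the components of $W_k\in\g$ satisfy
\begin{equation}\label{eq:defect}
W_{k,1}=0,\qquad|W_{k,j}|\le\theta_k\ell^j,\qquad0\le\theta_k\le A,\qquad\sum_k\theta_k\le A\,\eps/\ell .
\end{equation}
Then, for every $x\in Q$, one can append to each $u'_k$ a possibly empty $h$-word so that the resulting control $u''$ satisfies
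\[
\Phi_{u''}(x)=\Phi_u(x),\qquad\|u''\|_1\le\|u'\|_1+C\eps .
\]
\end{proposition}

\begin{proof}
It suffices to achieve $|\Phi_{u''}(x)-\Phi_u(x)|\le C\eps^r$, since Lemma~\ref{lem:words}(ii) with $\rho=\eps$ then provides a last word.

\smallskip\noindent\textbf{Case 1: $r=4$.}
Here $\eps=\ell$ and $\sum_k\theta_k\le A$. Let $x_k=\Phi_{u_1*\dots*u_k}(x)$ and $F_k=\Phi_{u_{k+1}*\dots*u_N}$. Choose $\lambda$ by \eqref{eq:cara} for the vectors
\[
\xi_k=F_k'(x_k)X_{W_k}(x_k)\in\R^d .
\]
When $\lambda_k\neq0$, append to $u_k'$ an $h$-word of signature $\exp(-\lambda_kW_k)$. There are at most $d+1$ such words. Since $\lambda_k\theta_k\le A$, Lemma~\ref{lem:words}(i) allows each to have length at most $C\ell$.

Put $\theta_k'=(1+\lambda_k)\theta_k$, so that $\sum_k\theta_k'\le2A$. As $|W_k|\le C\theta_k\ell^2$, the new pieces $u_k''$ satisfy
\[
\Sg(u_k'')=\Sg(u_k)\exp((1-\lambda_k)W_k)=\Sg(u_k)+(1-\lambda_k)\Sg(u_k)W_k+O(\theta_k'\ell^4).
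\]
Let $x_k''=\Phi_{u_1''*\dots*u_k''}(x)$ and $\tilde x_k=\Phi_{u_k}(x_{k-1}'')$. Apply \eqref{eq:taylor} to the identity map with $n=4$, and to each $X_{W_{k,j}}$ with $n=4-j$. This gives
\[
x_k''=\tilde x_k+(1-\lambda_k)X_{W_k}(\tilde x_k)+e_k,\qquad|e_k|\le C\ell^4\big(\theta_k'+\|u_k\|_1+\|u_k''\|_1\big).
\]
Therefore $\sum_k|e_k|\le C\ell^4$ and $\sum_k|x_k''-\tilde x_k|\le C\ell^2$. Since the flows are uniformly Lipschitz, $|\tilde x_k-x_k|\le C\ell^2$ for all $k$. Finally,
\[
x_N''-x_N=\sum_k\big(F_k(x_k'')-F_k(\tilde x_k)\big)=\sum_k(1-\lambda_k)\xi_k+O(\ell^4)=O(\ell^4).
\]

\smallskip\noindent\textbf{Case 2: $r\ge5$.}
Put $\sigma_w=\eps^{p_r-p_w}$ for $2\le w\le r$. Then $\ell/\eps=\sigma_2\le\dots\le\sigma_r=1$, and \eqref{eq:p} gives
\begin{equation}\label{eq:scales}
\eps^{2i}(\sigma_i/\sigma_w)^{w-1}\le\eps^w,\qquad2\le i<w\le r .
\end{equation}

Form a chain by placing after each $u_k'$ the factors \eqref{eq:factor} of $\exp(-W_k)$. A dilation of ratio $1/\ell$ shows that the factor of degree $j$ has mass at most $C\theta_k\ell^j$, and there is none of degree $1$. The part of the chain with index $k$ has product $\Sg(u_k)$.

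We divide the indices into nested intervals, called windows. A window of order $2$ is closed as soon as the sum of $\theta_k+(\|u_k\|_1+\|u_k'\|_1)/\sigma_2$ over its indices reaches $1$. By \eqref{eq:defect}, there are at most $C/\sigma_2$ such windows. In each of them, $u$ and $u'$ have length at most $C\sigma_2$, and the jumps of degree $j$ have total mass at most $C\ell^j=C(\eps\sigma_2)^j$. For $w\ge3$, a window of order $w$ consists of $\lceil\sigma_w/\sigma_{w-1}\rceil$ consecutive windows of order $w-1$. The last window of each order may be incomplete. There are at most $C/\sigma_w$ windows of order $w$, and each contains at most $C\sigma_w/\sigma_i$ windows of order $i\le w$.

For $w=2,\dots,r-1$ in turn, we apply Lemma~\ref{lem:gather} with $\sigma=\sigma_w$ in every window of order $w$. We check its hypotheses, assuming that the stages $i<w$ have been carried out. We have $h\le\eps\sigma_2\le\eps\sigma_w$. No jump of degree less than $w$ is left, since stage $i$ removes degree $i$ and creates only higher degrees. Each earlier stage has added a length at most $C\eps\sigma_w$ to the window, whose length is thus still at most $C\sigma_w$. For $j\ge w$, the jumps of degree $j$ in the window are the initial ones and those created at earlier stages. Their total mass is at most
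\begin{equation}\label{eq:mass}
C\frac{\sigma_w}{\sigma_2}(\eps\sigma_2)^j+C\sum_{2\le i<w}\frac{\sigma_w}{\sigma_i}\,\eps^{2i}\sigma_i^j
\le C\sigma_w^j\Big(\eps^j+\sum_{2\le i<w}\eps^{2i}\Big(\frac{\sigma_i}{\sigma_w}\Big)^{w-1}\Big)\le C\eps^w\sigma_w^j,
\end{equation}
by \eqref{eq:scales}. So the lemma applies. Each stage adds a total length at most $C\eps$.

Let $u''$ be obtained by deleting the jumps left after stage $r-1$. They have degree at least $r$. The estimate \eqref{eq:mass} also holds for $w=r$, and shows that their total mass is at most $C\eps^r$. Consider a window $I$ of order $r-1$, and the corresponding parts $u_I,u_I''$ of $u,u''$. The product of the chain over $I$ has never changed, so it equals $\Sg(u_I)$. Hence $|\Sg(u_I)-\Sg(u_I'')|$ is at most $C$ times the mass deleted in $I$. Both $u_I$ and $u_I''$ have length at most $C\sigma_{r-1}$. Using \eqref{eq:taylor} in each window, the Lipschitz bound on the flows, and \eqref{eq:R}, we conclude that
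\[
|\Phi_{u''}(x)-\Phi_u(x)|\le C\sum_I\big(|\Sg(u_I)-\Sg(u_I'')|+\sigma_{r-1}^{R+1}\big)\le C(\eps^r+\sigma_{r-1}^R)\le C\eps^r .\qedhere
\]
\end{proof}

\section{Regularity of Optimal Controls and Convergence Rate of the Scheme}\label{sec:conv}

\subsection{Regularity of Optimal Controls}
For a finite partition $\mathcal P$ of $[0,L]$ into intervals, let $E_{\mathcal P}u$ be the step function equal to the mean of $u$ on each interval. Define
\[
\Omega_u(\tau)=\sup\big\{\|u-E_{\mathcal P}u\|_2^2:\ \text{the intervals of $\mathcal P$ have length at most }\tau\big\}.
\]

\begin{theorem}\label{th:reg}
Suppose that Assumption~\ref{as} holds, and let $Q$ be compact. There is $C$ such that every optimal control $u:[0,L]\to S_1$ between two points of $Q$ satisfies $\Omega_u(\tau)\le C\tau^{\gamma_r}$ for all $\tau>0$. Consequently,
\begin{equation}\label{eq:besov}
\int_0^{L-s}|u(t+s)-u(t)|^2\,dt\le Cs^{\gamma_r},\qquad0<s<L,
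\end{equation}
and $u$ belongs to the Sobolev space $H^\nu$ for every $\nu<\gamma_r/2$.
\end{theorem}

\begin{proof}
Write $\Omega=\Omega_u$ and $\zeta(\tau)=\Omega(\tau)/\tau^\gamma$. We have $\Omega\le L\le C$, so only small $\tau$ matter.

Let $\mathcal Q$ be a partition into intervals $I_k$ of length at most $\tau$. On each $I_k$, let $u'$ be the $L^2$ projection of $u$ onto the polynomials of degree less than $R$. Since $|u|=1$, the length of $u'$ on $I_k$ is at most $|I_k|$, and
\begin{equation}\label{eq:gain}
\|u'\|_1\le\frac12\int_0^L(1+|u'|^2)\,dt=L-\frac12\|u-u'\|_2^2 .
\end{equation}
Put $\ell=\max\{\tau,(\tau\Omega(\tau))^{1/(1+\gamma)}\}$, which is small when $\tau$ is small. The projection does not increase the $L^2$ distance to the mean. So Lemma~\ref{lem:moments} gives the first two conditions of \eqref{eq:defect} with
\[
\theta_k=C\,\tau\ell^{-2}\int_{I_k}|u-E_{\mathcal Q}u|^2dt .
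\]
Moreover $\theta_k\le C$ and $\sum_k\theta_k\le C\tau\Omega(\tau)\ell^{-2}\le C\ell^{\gamma-1}$. Proposition~\ref{prop:repair} and the optimality of $u$ give $L\le\|u'\|_1+C\ell^\gamma$. With \eqref{eq:gain} and $\gamma\le1$, this yields
\begin{equation}\label{eq:poly}
\|u-u'\|_2^2\le C\ell^\gamma=C\tau^\gamma\max\{1,\zeta(\tau)\}^{\gamma/(1+\gamma)}\le C\tau^\gamma\big(1+\sqrt{\zeta(\tau)}\big).
\end{equation}

Now let $M\ge3$, and let $\mathcal P$ have intervals of length at most $\tau/M$. If $L\le\tau$, then $\|u-E_{\mathcal P}u\|_2^2\le\tau\le\tau^\gamma$. Otherwise, group the intervals of $\mathcal P$ into a partition $\mathcal Q$ with lengths in $[\tau/3,\tau]$, and define $u'$ as above. Poincar\'e's inequality and the equivalence of norms on polynomials of bounded degree give
\[
\|u'-E_{\mathcal P}u'\|_2\le CM^{-1}\|u'-E_{\mathcal Q}u'\|_2\le CM^{-1}\Omega(\tau)^{1/2}.
\]
Also $\|u-E_{\mathcal P}u\|_2\le\|u-u'\|_2+\|u'-E_{\mathcal P}u'\|_2$. Taking the supremum over $\mathcal P$ and using \eqref{eq:poly}, we find
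\[
\zeta(\tau/M)\le CM\big(1+\sqrt{\zeta(\tau)}\big)+CM^{-1}\zeta(\tau)
\]
for all $\tau\le\tau_0$, where $C$ and $\tau_0$ do not depend on $M$ or $u$. For a fixed large $M$, this implies $\zeta(\tau/M)\le C+\zeta(\tau)/2$. As $\zeta\le C$ on $[\tau_0/M,\infty)$, iteration bounds $\zeta$ everywhere.

To get \eqref{eq:besov}, cut $[0,L]$ once at the even and once at the odd multiples of $s$. Almost every pair $(t,t+s)$ lies in a single interval of one of these two partitions. So the integral is at most $8\,\Omega(2s)$.
\end{proof}

\subsection{Convergence Rate of the Time Discretization}
We next replace a short piece of an optimal control by a word with the same moments. Put $K=R\,2^R$.

\begin{lemma}\label{lem:block}
There is $C_0$, depending only on $R$, with the following property. Let $\tau=Kh$, and let $u$ be a control of constant norm on $[0,\tau]$. Put $l=\|u\|_1$ and $\chi=|\int_0^\tau u\,dt|$. If
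\[
l+C_0(l-\chi)\le\tau,
\]
then there is an $h$-word $u'$ on $[0,\tau]$ such that $u-u'$ is orthogonal to the polynomials of degree less than $R$.
\end{lemma}

\begin{proof}
We may take $\tau=1$, so that $\chi\le l\le1$ and $|u|=l$. Divide $[0,1]$ into $R$ equal intervals. A polynomial of degree less than $R$ with zero integral on each of them has $R$ zeros, and so vanishes. Thus every integrable $f$ has the same moments of degree less than $R$ as a unique step function $\Pi f$ on these intervals. The map $\Pi$ is linear and fixes constants, and $\|\Pi f\|_\infty\le C_1\|f\|_1$.

Let $\bar u$ be the mean of $u$. The function $f=\bar u\cdot(u-\bar u)$ has mean zero and is bounded above by $l-\chi$, so $\|f\|_1\le2(l-\chi)$. Also $\|u-\bar u\|_1^2\le l^2-\chi^2\le2(l-\chi)$. With $C_0=4C_1+2C_1^2$, we get
\[
|\Pi u|^2=\chi^2+2\,\Pi f+|\Pi(u-\bar u)|^2\le l+C_0(l-\chi)\le1 .
\]

On each of the $R$ intervals, let $\beta$ be the value of $\Pi u$, and choose a unit vector $\nu$ orthogonal to $\beta$. Divide the interval into $2^R$ equal parts. On part number $i$, with $0\le i<2^R$, set
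\[
u'=\beta+\varsigma_i\sqrt{1-|\beta|^2}\,\nu,
\]
where the Prouhet--Thue--Morse signs $\varsigma_i$ are defined by $\sum_i\varsigma_iz^i=\prod_{k=0}^{R-1}(1-z^{2^k})$. Then $|u'|=1$. The product has a zero of order $R$ at $z=1$, so $\sum_i\varsigma_iq(i)=0$ for every polynomial $q$ of degree less than $R$. Hence $u'$ and $\Pi u$ have the same moments of those degrees.
\end{proof}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as} holds, and let $Q$ be compact. There are $C,h_0>0$ such that, for every nonempty compact target $\K\subset Q$, every $x\in Q$ and every $0<h\le h_0$,
\[
0\le v^h(x)-v(x)\le T^h(x)-T(x)\le C\,h^{\gamma_r}.
\]
Here $\gamma_r=1$ for $r\le4$, and $\gamma_r\ge\Lambda/(\Lambda+\ln r)$ for all $r$.
\end{theorem}

\begin{proof}
The assertions on $\gamma_r$ come from Lemma~\ref{lem:p}. It remains to prove $D^h(x,x')\le D(x,x')+Ch^\gamma$ for distinct $x,x'\in Q$. Let $u:[0,L]\to S_1$ be an optimal control from $x$ to $x'$, and put $\tau=Kh$.

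For an interval $I_k\subset[0,L]$, write $l_k=|I_k|$ and $\chi_k=|\int_{I_k}u\,dt|$. By continuity, we can cut $[0,L]$ into consecutive intervals $I_1,\dots,I_N$ such that $l_k+C_0(l_k-\chi_k)\le\tau$, with equality for $k<N$. The construction ends because equality forces $l_k\ge\tau/(1+C_0)$. If $\bar u_k$ is the mean of $u$ on $I_k$, then
\[
l_k-\chi_k=l_k(1-|\bar u_k|)\le l_k(1-|\bar u_k|^2)=\int_{I_k}|u-\bar u_k|^2dt .
\]
Theorem~\ref{th:reg} therefore gives
\begin{equation}\label{eq:slack}
\sum_{k=1}^N(\tau-\chi_k)\le(1+C_0)\,\Omega_u(\tau)+\tau\le C\tau^\gamma .
\end{equation}
In particular $N\tau\le L+C\tau^\gamma$.

Let $u_k$ be the restriction of $u$ to $I_k$, uniformly slowed down to duration $\tau$. Let $u_k'$ be the $h$-word given by Lemma~\ref{lem:block}. Both have values in the unit ball, and their common mean has norm $\chi_k/\tau$. So the integral in Lemma~\ref{lem:moments} is at most $2\tau(1-\chi_k^2/\tau^2)\le4(\tau-\chi_k)$. By \eqref{eq:slack}, the conditions \eqref{eq:defect} hold with $\ell=\tau$ and $\theta_k=C(\tau-\chi_k)/\tau$. Proposition~\ref{prop:repair} gives an $h$-word from $x$ to $x'$ of length at most $N\tau+C\tau^\gamma\le L+Ch^\gamma$.
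\end{proof}

\subsection{Application: A Full Discretization Scheme}\label{sec:full}
Let $\mathcal G\subset\R^d$ be a locally finite set of nodes, and let $\rho>0$. For $x\in\mathcal G$ and $\alpha\in S_1$, let $\lambda(x,\alpha,\cdot)$ be a probability vector on $\mathcal G$ carried by nodes within distance $h\rho$ of $e^{hX_\alpha}x$. This last condition will be needed only on a bounded set. There, a Runge--Kutta method of order $q$ followed by linear interpolation on a mesh of size $\Delta x$ gives $\rho=C(h^q+\Delta x/h)$. For a constant $C_*$, let $z^h$ be the bounded solution of
\[
\left\{
\begin{aligned}
z^h(x)&=\inf_{\alpha\in S_1}\Big\{e^{-h}\sum_{y\in\mathcal G}\lambda(x,\alpha,y)z^h(y)+1-e^{-h}\Big\},&&\operatorname{dist}(x,\K)>C_*\rho,\\
z^h(x)&=0,&&\operatorname{dist}(x,\K)\le C_*\rho .
\end{aligned}\right.
\]

\begin{corollary}
In the setting of Theorem~\ref{th:main}, there are $C_*$ and $C$ such that $|z^h-v|\le C(h^{\gamma_r}+\rho^{1/r})$ on $\mathcal G\cap Q$, for all small $h$ and $\rho$.
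\end{corollary}

\begin{proof}
As in \cite[Section~4]{AL24}, we view $\lambda$ as the transition law of a controlled Markov chain. Then $z^h(x)$ is the infimum of $\mathbb E[1-e^{-hN}]$, where $N$ is the first index at which the chain lies within $C_*\rho$ of $\K$. By Gronwall's lemma we can fix $C_*$ so that, up to time $1+\max_QT$, every sample path issued from $Q$ stays within $C_*\rho$ of the exact trajectory with the same controls.

Playing an optimal $h$-word gives $hN\le T^h(x)\le T(x)+Ch^{\gamma_r}$. Conversely, on a sample path with $hN\le T(x)$, the exact trajectory ends within $2C_*\rho$ of $\K$. Lemma~\ref{lem:words}(ii), used with time step $\rho^{1/r}$, then gives $T(x)\le hN+C\rho^{1/r}$. The two bounds imply the result.
\end{proof}

We make no claim of optimality for the term $\rho^{1/r}$.

\section{Optimality of the Convergence Rate}\label{sec:lower}

\subsection{A Family of Systems with Nested Squares}
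Let $w_0=1$, and let $w_1,\dots,w_n$ be odd integers with $w_i>2w_{i-1}$. Put $k_i=(w_i-1)/2$, so that $w_{i-1}\le k_i<w_i$. We use a coordinate $s$ and coordinates $z_j$ indexed by
\[
\mathcal J=\{w_n\}\cup\bigcup_{i=1}^n\{w_{i-1},w_{i-1}+1,\dots,k_i\}.
\]
Set $P_{w_i}=z_{k_i}^2$ for $1\le i\le n$, and $P_j=z_{j-1}$ for the other $j\in\mathcal J\setminus\{1\}$. Define
\begin{gather*}
Y_1=\partial_s+\sum_{j\in\mathcal J\setminus\{1\}}P_j\,\partial_{z_j},\qquad Y_2=\partial_{z_1},\\
X_1=\cos s\;Y_1-\sin s\;Y_2,\qquad X_2=\sin s\;Y_1+\cos s\;Y_2 .
\end{gather*}
With the control $\alpha=(\cos\varphi,\sin\varphi)$, the dynamics are
\begin{equation}\label{eq:example}
\dot s=a,\qquad\dot z_1=b,\qquad\dot z_j=aP_j\quad(j\neq1),
\end{equation}
where $a=\cos(\varphi-s)$ and $b=\sin(\varphi-s)$.

The system is triangular, so Assumption~\ref{as}(i) holds. We have $[\partial_{z_{k_i}},[\partial_{z_{k_i}},Y_1]]=2\partial_{z_{w_i}}$, and $[\partial_{z_{j-1}},Y_1]=\partial_{z_j}$ for the other indices. Hence $\partial_{z_j}$ is a multiple of a bracket of $Y_1,Y_2$ of length $j$. A smooth change of frame preserves the span of the brackets of length at most a given number. So the system has step $w_n$.

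We start from the origin, and take as target the point $\K=\{s=1,\ z=0\}$. Since $\dot s\le1$ and the choice $\varphi=s$ reaches $\K$ at time $1$, we have $T(0)=1$. Put
\[
\Delta_i=\frac{w_i-2w_{i-1}}{w_i-1}\in(0,1),\qquad\Delta=\sum_{i=2}^n\Delta_i,\qquad\bar\gamma=\frac{w_1+1}{w_1+(w_1-1)\Delta}.
\]

\begin{theorem}\label{th:lower}
Suppose that $w_1>2\Delta$. Then $\bar\gamma\Delta<1$, and there is $c>0$ such that, for all small $h$,
\[
T^h(0)-T(0)\ge c\,h^{\bar\gamma}.
\]
\end{theorem}

\subsection{Lower Bound on the Error}
Along a solution of \eqref{eq:example} with $|a|,|b|\le1$, the time lost is recorded by the measure $\mu=(1-a)\,dt$. For $k\in\mathcal J$, let
\[
N_k(t)=\max_{j\in\mathcal J,\ j\le k}|z_j(t)|^{1/j}.
\]
The class of these solutions is invariant under the scaling which multiplies $t$ and $s$ by $\sigma$, and each $z_j$ by $\sigma^j$.

\begin{lemma}\label{lem:obs}
There is $\kappa>0$ such that, for every such solution defined on $[t,t+\rho]$ with $\rho=N_k(t)$,
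\[
\mu([t,t+\rho])\ge\kappa\rho\qquad\text{or}\qquad\int_t^{t+\rho}z_k^2\,dt'\ge\kappa\rho^{2k+1}.
\]
\end{lemma}

\begin{proof}
The case $\rho=0$ is trivial, and by scaling we may take $t=0$ and $\rho=1$. If the claim fails, there is a sequence of solutions with $N_k(0)=1$, $a\to1$ in $L^1(0,1)$ and $z_k\to0$ in $L^2(0,1)$. The $z_j$ with $j\le k$ are uniformly bounded and Lipschitz, so they converge uniformly along a subsequence. The limit satisfies $z_k=0$ and $\dot z_j=P_j$ for $1<j\le k$. Each $P_j$ is the preceding coordinate or its square, so all these coordinates vanish. This contradicts $N_k(0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
The first assertion follows from $1/\bar\gamma-\Delta=(w_1-2\Delta)/(w_1+1)$. Let $\eps=c_0h^{\bar\gamma}$ with $0<c_0\le1$, and suppose that an $h$-word of length $L\le1+\eps$ reaches $\K$ from the origin. Then $\mu([0,L])=L-1\le\eps$. The constants below depend only on $w_1,\dots,w_n$, and $h$ is small in terms of these numbers and $c_0$.

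Put $\sigma_n=1$ and $\sigma_{i-1}=\sigma_i\eps^{\Delta_i}$ for $2\le i\le n$. We show by descending induction that, for each $i\ge1$, there is an interval $I_i\subset[0,L]$ of length at least $\sigma_i/2$ such that
\begin{equation}\label{eq:ind}
\mu(I_i)\le C\eps\sigma_i,\qquad\int_{I_i}z_{k_i}^2\,dt\le C(\eps\sigma_i)^{w_i},\qquad\sup_{I_i}N_{k_i}\le C\eps\sigma_i .
\end{equation}

\smallskip\noindent\textbf{Step 1: the case $i=n$.}
Extend the trajectory after time $L$ with $a=1$ and $b=0$, so that $z=0$ there. Let $\rho=\max N_{k_n}$. As $z_{w_n}$ vanishes at times $0$ and $L$,
\[
\int z_{k_n}^2\,dt=\int z_{k_n}^2\,d\mu\le\rho^{w_n-1}\eps .
\]
At a point where the maximum is attained, both alternatives of Lemma~\ref{lem:obs} give $\kappa\rho\le\eps$. So \eqref{eq:ind} holds with $I_n=[0,L]$.

\smallskip\noindent\textbf{Step 2: from $i\ge2$ to $i-1$.}
Write $\sigma=\sigma_{i-1}$, $w=w_{i-1}$ and $k=k_{i-1}$. The interval $I_i$ contains at least $c\sigma_i/\sigma$ disjoint intervals of length $\sigma$. One of them, say $J$, satisfies
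\[
\mu(J)\le C\eps\sigma,\qquad\int_Jz_{k_i}^2\,dt\le C\sigma\,\eps^{w_i}\sigma_i^{w_i-1}=C\eps^{2w}\sigma^{w_i}.
\]
Rescale by $1/\sigma$, and translate $t$ and $s$, so that $J=[0,1]$ and $s(0)=0$. On $J$ we then have
\begin{equation}\label{eq:rescaled}
\mu(J)\le C\eps,\qquad|s(t)-t|\le C\eps,\qquad\|z_{k_i}\|_{L^2(J)}\le C\eps^w,\qquad N_k\le C\eps^{1-\Delta_i}.
\end{equation}

Let $\psi(s)=\big((s-\frac18)(\frac78-s)\big)_+$ and $\phi=\psi^q$, where $q>k_i$ is an integer with $q(1-\Delta_i)\ge w$. The function $\phi(s(t))$ vanishes near the ends of $J$. Integrating by parts repeatedly with \eqref{eq:example}, we get
\[
\int_J\phi(s)\,z_k^2\,a\,dt=\int_J\phi(s)\,\dot z_w\,dt=\pm\int_J\phi^{(k_i-w+1)}(s)\,z_{k_i}\,a\,dt=O(\eps^w).
\]
Let $M$ be the maximum of $\phi(s)N_k^{w-1}$ on $J$. Since $dt=a\,dt+d\mu$ and $z_k^2\le N_k^{w-1}$, it follows that
\begin{equation}\label{eq:weighted}
\int_J\phi(s)\,z_k^2\,dt\le C\eps^w+C\eps M .
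\end{equation}

We claim that $M\le C\eps^{w-1}$. Let $t_0$ be a point where $M$ is attained, and let $\rho=N_k(t_0)$. The claim is clear if $\rho\le C'\eps$, where $C'$ is a large constant to be chosen. If $\psi(s(t_0))\le2\rho$, then \eqref{eq:rescaled} gives $M\le(2\rho)^q\le C\eps^w$. In the remaining case, $[t_0,t_0+\rho]\subset J$ and $\psi(s)\ge\psi(s(t_0))/2$ on this interval, because $\psi$ and $s$ are $1$-Lipschitz. For large $C'$ the first alternative of Lemma~\ref{lem:obs} is excluded. The second alternative and \eqref{eq:weighted} give
\[
2^{-q}\kappa\,C'\eps\,M\le2^{-q}\kappa\,\rho M\le C\eps^w+C\eps M .
\]
For large $C'$ the last term is absorbed, and the claim follows.

On $[\frac14,\frac34]$ we have $\phi(s)\ge c$. The claim and \eqref{eq:weighted} give $N_k\le C\eps$ on this interval and $\int_{1/4}^{3/4}z_k^2\,dt\le C\eps^w$. Scaling back proves \eqref{eq:ind} for $i-1$.

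\smallskip\noindent\textbf{Step 3: one time step.}
We have $\sigma_1=\eps^\Delta$, and $h/\sigma_1\to0$ since $\bar\gamma\Delta<1$. So $I_1$ contains at least $c\sigma_1/h$ full time steps. One of them, say $J$, satisfies
\begin{equation}\label{eq:onestep}
\mu(J)\le C\eps h,\qquad\int_Jz_{k_1}^2\,dt\le Ch\,\eps^{w_1}\sigma_1^{w_1-1}=C\,c_0^{\,w_1+(w_1-1)\Delta}\,h^{w_1+2}.
\end{equation}
On $J$ the angle $\varphi$ is constant. Thus $a=\cos(\varphi-s)$ is $1$-Lipschitz with mean at least $1-C\eps$, and so $a\ge1/2$. We may take $s$ as parameter, on an interval of length at least $h/2$. Then $dz_1/ds=\tan(\varphi-s)$ and
\[
\frac{d^{k_1+1}z_{k_1}}{ds^{k_1+1}}=\frac{d^2z_1}{ds^2}=-\frac1{a^2}\le-1 .
\]
Integrate this inequality against a nonnegative bump function of width $h/2$, integrate by parts, and use the Cauchy--Schwarz inequality. We obtain
\[
\int_Jz_{k_1}^2\,dt\ge\int z_{k_1}^2\,ds\ge c\,h^{2k_1+3}=c\,h^{w_1+2}.
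\]
This contradicts \eqref{eq:onestep} when $c_0$ is small enough.
\end{proof}

\subsection{The Optimal Order}
Let $\gamma_r^*$ be the supremum of the exponents $\gamma$ such that $T^h-T=O(h^\gamma)$ locally uniformly, for all $d$ and $m$, all systems satisfying Assumption~\ref{as} with step $r$, and all compact targets.

\begin{corollary}\label{cor:sharp}
We have $\gamma_r^*=1$ for $r\le4$, and $\gamma_r^*\le24/25$ for $r\ge13$. There is an absolute constant $C$ such that, for all large $r$,
\[
\frac{\ln r-\ln\ln r}{\Lambda}-C\ \le\ \frac1{\gamma_r^*}\ \le\ \frac{\ln r}{\Lambda}+1 .
\]
In particular, $\gamma_r^*\ln r\to\Lambda$ as $r\to\infty$.
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} gives $\gamma_r^*\ge\gamma_r$, and hence the upper bound on $1/\gamma_r^*$. Since $T^h$ takes only values that are multiples of $h$, the error is at least $h/2$ at a point where $T=h/2$. So $\gamma_r^*\le1$. The choice $(w_1,w_2)=(3,13)$ in Theorem~\ref{th:lower} gives a system on $\R^7$ with $\Delta=7/12$ and $\bar\gamma=24/25$.

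For large $r$, let $w_1$ be the least odd integer larger than $2\log_2r$. Let $w_i$ be the least odd integer not smaller than $2\Lambda w_{i-1}$, and let $n$ be the last index with $w_n\le r$. Then $\Delta<n\le\log_2r$, so Theorem~\ref{th:lower} applies. We have $w_i+1\le2\Lambda(w_{i-1}+1)$, and therefore $r\le(2\Lambda)^n(w_1+1)$. Also $\Delta_i\ge1-1/\Lambda$ for $i\ge2$. As $\ln(2\Lambda)=\Lambda-1$, we conclude that
\[
\frac1{\gamma_r^*}\ge\frac1{\bar\gamma}>\Delta\ge(n-1)\frac{\Lambda-1}{\Lambda}\ge\frac1\Lambda\ln\frac r{w_1+1}-1 .\qedhere
\]
\end{proof}

\begin{remark}
The increments $\Delta_i$ are those of the recursion \eqref{eq:p}, which explains why the two bounds share the constant $\Lambda$. They differ because the examples use only odd degrees and start from a smooth optimal control. We do not know whether order $1$ holds for all systems of step $r$ when $5\le r\le12$.
\end{remark}

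\end{document}
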